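# Slower Links, Faster Training: The Wall-Clock Speed of Pull-based Decentralized Learning over Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In NetMax, a worker pulls a model from a random peer, and its iteration lasts as long as that link requires. The communication policy is tuned as if only the mean iteration time mattered. In this paper, we determine the speed of the process that this rule generates on a fully connected network. First, with small learning rates, training follows the gradient flow of the average loss. For every admissible policy and all link times, one explicit integral gives its speed up to absolute constants. Second, faster links can hurt. With $M$ workers and a single slow link, slowing the other links can accelerate training by a factor $\Theta(M)$, and no larger order is possible. The policy selected by NetMax's own program can also lose a factor $\Theta(M)$. Third, we solve the policy problem up to an absolute constant. The solution selects peers uniformly and gives each worker a minimum iteration time.

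## I. Introduction

Decentralized training often runs over links of very different speeds. NetMax, proposed by Zhou et al. [1], responds by selecting slow peers rarely and giving their models larger weights. A Network Monitor chooses the probabilities that minimize an iteration count multiplied by a mean iteration time.

Following the usual gossip model [2]–[4], that analysis draws the updating worker afresh at each global step. In the algorithm itself, however, the choice of peer sets the worker's clock. A worker waiting on a slow link keeps offering an old model, and the others keep pulling it. The faster their links are, the faster they overwrite their own progress with that model. Mean iteration times do not record this effect.

This leads to our question: *how fast does training advance when the selected peer determines the length of an iteration, and can a faster link make it slower?*

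Our contributions are the following.

- We identify the rate that governs training and determine it up to absolute constants for all link times. We also give an asymptotically exact formula for large networks.
- We prove that slowing links can increase this rate by a factor $\Theta(M)$, which is tight.
- We construct a policy that is within an absolute constant of the best admissible policy, even when competitors may slow links arbitrarily. The approximation ratio in [1] depends on the network and refers to the mean-time objective.

Section II gives the model, Section III the policy, and Section IV the main theorems. Section V compares the policy with NetMax. Sections VI and VII discuss earlier work and conclude. Proofs are in the Appendix.

## II. Preliminaries

### A. Problem Formulation

There are $M\ge4$ fully connected workers, as in the approximation guarantee of [1]. Worker $i$ has loss $f_i$, and $f=\frac1M\sum_i f_i$. All models equal $x^0$ at time $0$.

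In each iteration, worker $i$ independently selects $m$ with probability $p_{i,m}$. The iteration lasts $t_{i,m}\ge C_i>0$, where $t_{i,i}=C_i$ is the computation time. When it ends, the worker sets

$$x_i\leftarrow(1-w_{i,m})(x_i-\alpha g_i)+w_{i,m}x_m \tag{1}$$

and starts the next iteration. Here $g_i$ is a stochastic gradient of $f_i$ at $x_i$, $w_{i,i}=0$, and $w_{i,m}=c/p_{i,m}$ for $m\ne i$.

This is Eq. (17) of [1], with coupling $c=\alpha\rho>0$. The Monitor's program depends on $\alpha$ and $\rho$ only through $c$, so we hold $c$ fixed when $\alpha$ varies. A policy is *admissible* if $p_{i,m}\ge2c$ for all $m\ne i$. Every feasible policy of [1] is admissible. We do not require equal mean iteration times.

The clocks are in steady state: the workers' iterations form independent stationary marked renewal processes on $\mathbb R$. We call this collection the *schedule*.

**Table I. Notation**

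| Symbol | Meaning |
|---|---|
| $\kappa$ | $(M-1)c$, which is at most $1/2$ |
| $\tau_i,\ \bar t_i$ | length of an iteration of worker $i$, and its mean |
| $T_i$ | $t_{i,m}$ for a uniformly random $m\ne i$ |
| $\bar C$ | $\frac1M\sum_i C_i$ |
| $t_{\min},\ t_{\max}$ | smallest and largest $t_{i,m}$ |
| $r_0$ | nominal rate $M/\sum_i\bar t_i$ |
| $\asymp$ | equality up to absolute constant factors |

### B. Definitions

**Lineage.** An *epoch* $e$ is the completion time of an iteration, and $w_e$ is the weight used there. A lineage traces a model backwards in time. It takes a *step* at each epoch of the worker it occupies. At that step, it jumps to the selected peer with probability $w_e$ and otherwise stays. By (1), a model is the average over its lineages of $x^0$ plus the increments $-\alpha g$ collected at the steps where the lineage stays.

**Effective rate.** Let $r$ be the expected number of steps per unit time of a stationary lineage, constructed in Appendix A. Its jump rate $\kappa r$ is the *exchange rate*. Under the independent global steps and equal mean times of [1], the step rate would be $r_0$.

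**Blocks.** Independently declare each epoch $e$ a *cut* with probability $w_e$. The cuts of worker $m$ divide time into *blocks* with i.i.d. lengths, distributed as a variable $B_m$ of mean $\bar t_m/\kappa$. The block containing a fixed time has the size-biased length $\hat B_m$. Put

$$S=\sum_m\hat B_m,\qquad \Gamma=\mathbb E[1/S].$$

The summands are independent, so $1/S=\int_0^\infty e^{-\lambda S}d\lambda$ gives

$$\Gamma=\int_0^\infty\prod_{m=1}^M\frac{-\kappa\,\phi_m'(\lambda)}{\bar t_m}\,d\lambda,\qquad 
\phi_m(\lambda)=\mathbb Ee^{-\lambda B_m}=\frac{c\sum_{j\ne m}e^{-\lambda t_{m,j}}}{1-\sum_jp_{m,j}(1-w_{m,j})e^{-\lambda t_{m,j}}}. \tag{2}$$

## III. Approach

### A. Overview

A lineage that arrives at a worker tends to land inside a long iteration. This is the inspection paradox. Lengthening the worker's short iterations costs time, but it also reduces the fraction of time that the worker spends on slow links. Our policy balances these two effects.

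### B. Communication Policy Generation

> **Algorithm 1: Paced uniform selection**
>
> 1. Define $\theta_i(u)=\sqrt{\mathbb E[T_i\min(T_i,u)]}$.
> 2. Find $\Lambda>0$ with $\sum_i\theta_i(\Lambda)=\Lambda$, and set $\theta_i=\theta_i(\Lambda)$.
> 3. Unless $c\le\frac1{2(M-1)}$ is prescribed, set $c=\bar C/(4\Lambda)$.
> 4. Set $p_{i,m}=2c$ for $m\ne i$, and $p_{i,i}=1-2\kappa$.
> 5. Set $\delta_i=8\kappa\theta_i$. Worker $i$ idles at the start of each iteration so that it lasts $\max(t_{i,m},\delta_i)$.

The function $\sum_i\theta_i(u)/u$ decreases strictly from $\infty$ to $0$. Hence $\Lambda$ is unique and can be found by bisection. When $\Lambda\ge t_{\max}$, $\theta_i$ is the root mean square of worker $i$'s link times.

## IV. Convergence Analysis

We first show that $r$ measures the speed of training.

**Assumption 1.** The gradients $\nabla f_i$ are bounded and Lipschitz. Given the schedule and the earlier noise, each gradient noise has mean zero and variance at most $\sigma^2$.

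**Theorem 1 (speed of training).** *Fix the link times and an admissible policy.*

*(a) Under Assumption 1, there is a function $\mathbf r$ of the schedule, with $\mathbb E\mathbf r=r$, such that the following holds. As $\alpha\to0$, every $x_i(s/\alpha)$ converges in probability, uniformly on bounded intervals of $s$, to the solution of*

$$\dot y=-(1-\kappa)\,\mathbf r\,\nabla f(y),\qquad y(0)=x^0.$$

*If every $\tau_i$ is non-lattice, then $\mathbf r=r$ almost surely.*

*(b) Let instead $f_i(x)=x^2/2$, $x^0=1$ and $0<\alpha\le1$, with centered i.i.d. noise of variance $\sigma^2>0$, independent of the schedule. The error floor $F=\lim_{t\to\infty}\mathbb Ex_i(t)^2$ is at least $\alpha\sigma^2/(16M)$. It is at most $3\alpha\sigma^2/M$ when $\alpha\le c$. If $F$ and $\mathbb Ex_i(t)^2$ are both at most $\varepsilon\le\sigma^2/(32M)$, then*

$$t\ge\frac1r\left(\frac{\sigma^2\ln(1/\varepsilon)}{64M\varepsilon}-\frac1c\right).$$

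By (a), all losses receive equal weight even when the workers have different speeds. By (b), a larger learning rate cannot compensate for a small $r$, because it raises the error floor proportionally.

**Theorem 2 (value of the effective rate).** *For all link times and every admissible policy:*

*(a) With an absolute constant $K$,*

$$\frac{\Gamma}{10c}\le r\le\frac{K\,\Gamma}{c}.$$

*(b) With $H=\frac1M\sum_i\Big(\bar t_i-\kappa\,\mathbb ET_i+\kappa\,\frac{\mathbb E\tau_i^2}{2\bar t_i}\Big)$,*

$$\Big|\frac1r-H\Big|\le\kappa\,t_{\max}\sqrt{\frac{\ln(Mt_{\max}/t_{\min})}{2(M-1)}}.$$

Part (b) is asymptotically exact when $M$ grows and $t_{\max}/t_{\min}$ stays bounded. Part (a) needs neither condition, and it allows us to optimize over all policies.

**Theorem 3 (optimal policy).** *Fix the link times and $c\le\frac1{2(M-1)}$. Let $r^*(c)$ be the supremum of $r$ over all admissible policies and all lengthened times $t'_{i,m}\ge t_{i,m}$. Then*

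$$\frac1{r^*(c)}\asymp\bar C+c\Lambda,$$

*and Algorithm 1 attains this order. With its default $c$, it has $r\asymp1/\bar C$ and $\kappa r\asymp M/\Lambda$. Thus it maximizes the effective rate and the exchange rate simultaneously, up to absolute constants, over all couplings, admissible policies and lengthenings.*

## V. Performance Evaluation

Our evaluation is analytical. The program of [1] minimizes $\frac{\bar t_i}{M}\frac{\ln\varepsilon}{\ln\lambda_2}$ over policies with equal $\bar t_i$ and $p_{i,m}>2c$. Here $\lambda_2$ is the second largest eigenvalue of the matrix $Y_P$ in its Eq. (22).

### A. Worst-case Comparison

**Theorem 4.**

*(a) Every admissible policy has $r_0/(15M)\le r\le2r_0$. Hence, for a fixed policy, lengthening iteration times multiplies $r$ by at most $30M$.*

*(b) (One slow link.) Let $t_{1,2}=t_{2,1}=M^2$, with all other times equal to $1$. Uniform selection with $\kappa=1/2$ has $r\asymp1/M$. The same policy with the idling of Algorithm 1 has $r\asymp1$.*

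*(c) (One slow link per worker.) Let $M$ be even. Give the links of a perfect matching time $M$, and let all other times be $1$. Every feasible policy within a fixed factor of the infimum of NetMax's program has*

$$r_0\asymp1,\qquad r\asymp1/M,\qquad \kappa r\asymp1/M,$$

*with constants depending only on that factor. Algorithm 1 has $r\asymp1$ and $\kappa r\asymp M^{-1/2}$.*

In (c), only one of each worker's $M-1$ links is slow. NetMax nevertheless trains at the same order of speed as if every link were slow.

### B. Bounded Heterogeneity

The effect also occurs with a fixed ratio of link speeds. Suppose that 1% of each worker's links take time $100$, and use uniform selection with $\kappa=1/2$. Theorem 2(b) gives the limits in Table II. Making 99% of the links five times slower makes training about 1.66 times faster.

**Table II. Limits as $M\to\infty$**

| Time of the other links | Mean iteration time $1/r_0$ | Effective time $1/r$ |
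|---|---|---|
| 1 | 1.99 | 13.68 |
| 5 | 5.95 | 8.22 |

## VI. Related Work

**Gossip with delays.** Even, Hendrikx and Massoulié [5] prove convergence guarantees for symmetric exchanges with local delays and capacity limits. From these guarantees, they identify a Braess-type effect in which deleting edges helps. Their activations come from Poisson clocks. Tyurin [6] studies optimal time complexity under bandwidth constraints when the algorithm can be chosen freely. Wang et al. [7] show that Push-Pull can lose linear speedup on periodic digraphs. These results do not determine the speed of (1).

**Unequal worker speeds.** Wu et al. [8] show that asynchronous decentralized gradient descent, which averages over all neighbors, retains its synchronous fixed points. The equal weighting in Theorem 1(a) is a randomized one-peer counterpart. Mahran et al. [9] remove speed bias in asynchronous SGD by rescaling step sizes, at a cost governed by the arithmetic mean of the computation times.

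**Walks driven by renewal clocks.** Slowdown caused by the inspection paradox is known in statistical physics. Takaguchi and Masuda [10] study it in voter models, largely numerically. Speidel et al. [11] and Moinet et al. [12] analyze related walks by approximating waiting times with stationary residual lifetimes. That approximation suggests the last term of $H$.

In contrast, Theorem 2(a) is a two-sided bound for every network size. It accounts for repeated visits and for the dependence between a jump's destination and the clock. Our proofs borrow voter-model duality [13], absolute probability sequences [14], and the standard potential-theoretic device of restricting a measure to the set where its potential is small.

## VII. Conclusion

When the selected peer determines the iteration length, mean iteration times can overstate training speed by a factor of order $M$. The integral (2) gives the correct order, and paced uniform selection is optimal up to a constant.

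The results concern update (1), static link times and complete graphs. Stale reads and sparse graphs remain open. Our constant $K<4\cdot10^7$ is not optimized, so numerical predictions should use Theorem 2(b). We ran no experiments, and the worst-case examples do not contradict the measurements in [1].

## Appendix

Except when discussing the iterates $x_i(t)$, we reverse time, so lineages move forwards. An epoch of worker $i$ with peer $m$ is then followed by the next epoch of $i$ after time $t_{i,m}$. Blocks are intervals $(a,b]$. Distinct workers almost surely share no epoch.

We write $\langle\cdot\rangle$ for an expected total per unit time. By stationarity, a contribution involving two times may be assigned to either one.

### A. Basic Properties of Lineages

We repeatedly use the following *freshness* property. At an epoch of worker $i$, the peer, the coins and the subsequent schedule of $i$ are independent of the past. They are also independent of the other workers' entire schedules and cuts. Given all that information, a step jumps to each $m\ne i$ with probability $p_{i,m}w_{i,m}=c$, and the epoch is a cut with probability $\kappa$.

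Given the schedule, let $d(s,u)$ be the largest total variation distance between the positions at time $u$ of two lineages started at time $s$. While two lineages are apart, each step joins them with probability $c$. Each lineage steps at least once per $t_{\max}$. Coupling therefore gives

$$\mathbb E\,d(s,u)\le M^2(1-c)^{\lfloor(u-s)/t_{\max}\rfloor}. \tag{3}$$

Enlarging the interval cannot increase $d$. Hence, as $s\to-\infty$, the conditional law of the position converges to a stationary vector $\pi(u)$ determined by the past. This defines the stationary lineage.

Let $q_e$ be the probability, given the schedule, that this lineage steps at $e$. Then $r=\langle\sum_eq_e\rangle\ge1/t_{\max}$. Let $X,X'$ be two copies, independent of each other and of the cuts given the schedule. They take joint steps at rate $V=\langle\sum_eq_e^2\rangle$.

**Lemma 1.**

*(i) Steps at each worker have rate $r/M$.*

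*(ii) $\kappa V\le2cr$.*

*(iii) Consider pairs $s<u$ such that $X$ enters some worker at $s$, $X'$ enters that worker at $u$, and $s,u$ lie in one block of that worker. These pairs have rate at most $cr$.*

*Proof.* (i) Let $r_i$ be the step rate at $i$. Balancing exits and entries gives $(M-1)cr_i=c\sum_{j\ne i}r_j$.

(ii) The lineages merge at rate $2c(r-V)$. A joint step at $i$ separates them with probability

$$2\sum_mp_{i,m}w_{i,m}(1-w_{i,m})\in[\kappa,2\kappa]. \tag{4}$$

Merges and separations alternate, so $\kappa V\le2c(r-V)$.

(iii) Given the schedule, the probability that worker $m$ has no cut in $(s,u)$ is $\prod(1-w_e)$, taken over its epochs in that interval. This is also the probability that a lineage entering $m$ at $s$ stays until $u$. Summing over $s$ shows that the required rate equals the rate at which $X'$ jumps to the worker occupied by $X$. That rate is $c(r-V)$. ∎

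### B. Proof of Theorem 1

*(a)* By the ergodic theorem, $\sum q_e$ over the epochs of $i$ has an almost sure density $\mathbf r_i$, the same in both time directions. By freshness and the strong law for martingales with bounded increments, the flow $\sum q_ew_e$ from $i$ to each $m\ne i$ has density $c\mathbf r_i$. The balance in Lemma 1(i) gives $\mathbf r_i=\mathbf r/M$, where $\mathbb E\mathbf r=r$.

A stationary non-lattice renewal process with i.i.d. marked intervals of finite mean is mixing [15], and so is an independent product of such processes. In that case $\mathbf r=r$.

Now use physical time. Almost surely and locally uniformly in $s$,

$$A_i^\alpha(s):=\alpha\sum_{e\text{ of }i,\ 0<e\le s/\alpha}q_e(1-w_e)\ \longrightarrow\ \frac{(1-\kappa)\mathbf r s}{M}. \tag{5}$$

Put $\bar x(t)=\sum_i\pi_i(t)x_i(t)$. By (1) and the lineage's transition rule, $\bar x$ changes at epoch $e$ by exactly $-\alpha q_e(1-w_e)g_e$.

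In the lineage representations of $x_i(t)$ and $x_j(t)$, the coefficients of $\alpha g_e$ differ by at most the value of $d$ for the interval between $t$ and $e$. The number of epochs per unit time is bounded. Thus (3) gives, uniformly in $n$,

$$\mathbb E\sup_{t\in[n,n+1]}\max_i\|x_i(t)-\bar x(t)\|=O(\alpha).$$

Over a horizon $O(1/\alpha)$, replacing $\nabla f_i(x_i)$ by $\nabla f_i(\bar x)$ therefore costs $O(\alpha)$ in expectation. The accumulated noise is $O(\sqrt\alpha)$, by Doob's inequality conditional on the schedule. Consequently, $y^\alpha(s)=\bar x(s/\alpha)$ satisfies

$$y^\alpha(s)=x^0-\sum_i\int_0^s\nabla f_i(y^\alpha(v-))\,dA_i^\alpha(v)+o(1),$$

locally uniformly in probability. By (5), $y$ satisfies the same relation. Gronwall's inequality for the measure $\sum_idA_i^\alpha$, whose mass is bounded on bounded intervals, proves (a).

*(b)* Kill a lineage with probability $\alpha$ at each step where it stays. By (1), $x_i(t)$ is its conditional survival probability minus the sum of the noises, weighted by the conditional killing probabilities. Hence $F/\sigma^2$ is the probability that two conditionally independent lineages started together are killed at the same epoch.

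Run the pair through the first killing. Let $J$ and $Z$ be the expected numbers of joint and solo steps. Each step causes a killing with probability in $[\alpha/2,2\alpha]$, so

$$1/(2\alpha)\le J+Z\le2/\alpha.$$

Separations outnumber merges by $0$ or $1$. By (4), $cZ\le2\kappa J$ and $\kappa J\le1+cZ$. It follows that

$$\frac1{4\alpha M}\le J\le\frac1M\Big(\frac1c+\frac2\alpha\Big).$$

A joint step kills both lineages with probability in $[\alpha^2/4,\alpha^2]$. This proves the bounds on $F$.

Let $N(t)$ count the steps of an unkilled lineage over time $t$. Coupling it with a stationary lineage gives $\mathbb EN(t)\le rt+1/c$. If $F\le\varepsilon$, then $\alpha\le16M\varepsilon/\sigma^2\le1/2$. Jensen's inequality yields

$$\mathbb Ex_i(t)^2\ge(1-\alpha)^{2\mathbb EN(t)}\ge e^{-4\alpha(rt+1/c)},$$

and the time bound follows. ∎

### C. Proof of Theorem 2

The upper bound in (a) requires three lemmas. Let $\mu$ be the measure with mass $cq_e$ at each epoch $e$. Its intensity is $cr$. Sums over $I$ range over the blocks of all workers.

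**Lemma 2.** $\langle\sum_I\mu(I)^2\rangle\le34cr$.

*Proof.* Fix $m$. From any stopping time, the expected number of steps of $X'$ through the next cut of $m$ is at most $3/c$. Indeed, at most $1/\kappa$ of these steps occur at $m$ in expectation. Hence there is at most one expected exit from $m$, and there are at most two expected entries. Every step elsewhere enters $m$ with probability $c$, so those steps number at most $2/c$ in expectation.

Suppose that $X$ steps at an epoch $e$ of worker $i$. Let $n_m$ count the steps of $X'$ from $e$, inclusive, to the end of the block of $m$ containing $e$. Ordering each pair of steps gives

$$\Big\langle\sum_I\mu(I)^2\Big\rangle\le2c^2\Big\langle\sum_{\text{steps of }X}\sum_mn_m\Big\rangle.$$

The terms with $m=i$ contribute at most $6cr$. The terms with $m\ne i$ in which $X'$ is also at $i$ contribute at most $6\kappa V\le12cr$.

For the remaining terms, let $n_m'$ count those steps in $n_m$ that occur outside $m$, up to and including the first jump of $X'$ to $i$. Given the past, the expected number of all counted steps through that jump is at most $y=\mathbb En_m'+1/\kappa$. The jump occurs within the block with probability at most $cy$, and at most $3/c$ expected steps follow it. Thus $\mathbb En_m\le4y$. These terms contribute at most

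$$8cr+8c^2\Big\langle\sum\sum_mn_m'\Big\rangle.$$

The variable $n'_m$ does not depend on the peer at $e$ or on the later schedule of $i$. By freshness, one factor $c$ may therefore be replaced by the indicator that $X$ jumps to $m$ at $e$. The other factor converts the steps counted by $n_m'$ into entries of $X'$ to $m$. The resulting pairs are among those of Lemma 1(iii), so $c^2\langle\sum\sum_m n_m'\rangle\le cr$.

The total is $(6+12+8+8)cr$. ∎

For an ordering $\omega$ of the workers, a *tour* is an increasing sequence of $M$ cuts belonging to the workers in that order. A *window* is an interval $(u,u'']$, split at a point $u'$, whose two parts each contain a tour. Let $N_\omega(h)$ be the largest number of disjoint windows in $(0,h]$.

**Lemma 3.** *For an independent uniform ordering $\omega$, $\liminf_{h\to\infty}\mathbb EN_\omega(h)/h\ge cr/8720$.*

*Proof.* Put $\Phi(u)=\sum_{I\ni u}\mu(I)$, and let $\mu'$ be the restriction of $\mu$ to $\{\Phi\le68\}$. By Lemma 2 and Markov's inequality, $\mu'$ has intensity at least $cr/2$.

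Let $b_m(s)$ be the first cut of $m$ strictly after $s$. For every $s$,

$$\sum_m\mu'\big((s,b_m(s)]\big)\le68. \tag{6}$$

To see this, let $u$ be the first atom of $\mu'$ after $s$. Every interval with positive mass in (6) lies in a block containing $u$, and $\Phi(u)\le68$.

Condition on the schedule and cuts. Divide $(0,h]$ greedily into cells, each ending at an atom and having $\mu'$-mass in $(544,545]$, and discard the remainder.

From the left end of a cell, visit successive first cuts of the workers in one half of $\omega$. There are at most $\lceil M/2\rceil$ stages. At each stage, the next worker is uniform among at least $\lceil M/2\rceil$ possibilities. By (6), the expected mass crossed is at most $68$. This half-tour therefore fails to finish inside the cell with probability at most $1/8$.

Four consecutive cells thus form a window with probability at least $1/2$. There are at least $\lfloor\mu'((0,h])/2180\rfloor$ disjoint groups of four cells. Taking expectations proves the lemma. ∎

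**Lemma 4.** *For every $\omega$, $\limsup_{h\to\infty}\mathbb EN_\omega(h)/h\le(32+30e^5)\Gamma$.*

*Proof.* We begin with two estimates. Let $a_1\ge\dots\ge a_M>0$ have sum $A$, and let the $U_j$ be independent and uniform on $[0,1]$. Then

$$\mathbb E\frac1{a_1+\sum_jU_ja_j}\le\frac{16}{3A},\qquad 
\sum_m\frac1{a_m}\,\mathbb P\Big(\sum_{j\ne m}U_ja_j\le5a_m\Big)\le\frac{15e^5}{A}. \tag{7}$$

For the first, Chebyshev's inequality gives $\mathbb P(\sum U_ja_j\le A/4)\le4a_1/(3A)$. Splitting on this event gives the bound.

For the second, put $z_j=a_j/(2a_m)$. The exponential Markov inequality and $(1-e^{-x})/x\le1/(1+x/2)$ bound the $m$-th term by

$$\frac{3e^5}{A}\cdot\frac{\sum_jz_j}{\prod_j(1+z_j)}.$$

The last fraction is the probability of exactly one success in independent trials with probabilities $z_j/(1+z_j)$. The first $m$ of these probabilities are at least $1/3$. Since $\sum_{m\ge1}\mathbb P(\mathrm{Bin}(m,1/3)\le1)=5$, (7) follows.

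From a fixed time $s$, follow the earliest possible tour. Let $D^+(s)$ be its completion time minus $s$, and let $L^+(s)$ be the greatest length of a block in which it waits. Define $D^-(s)$ and $L^-(s)$ by going backwards in the reverse order.

The arrival time at each worker depends only on the preceding workers. Hence the block lengths and waits are independent across workers, with laws $(\hat B_m,U_m\hat B_m)$. By (7),

$$\mathbb E\frac1{D^\pm(s)+L^\pm(s)}\le\frac{16}3\Gamma. \tag{8}$$

Call a block $I=(a,b]$ of worker $m$ *wide* if the earliest tour of the other workers, started at $a-2|I|$, takes at most $5|I|$. By independence, size-biasing and (7), wide blocks have rate

$$\sum_m\frac{\mathbb P(\sum_{j\ne m}U_j\hat B_j\le5B_m)}{\mathbb EB_m}
=\mathbb E\sum_m\frac{\mathbf 1\{\sum_{j\ne m}U_j\hat B_j\le5\hat B_m\}}{\hat B_m}\le15e^5\Gamma. \tag{9}$$

Now take a family of disjoint windows. For one of them, let $W$ be the length of its longer part. There are two cases.

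- *Every block meeting the window has length at most $W$.* If the left part is longer, then $D^++L^+\le3W$ throughout its interior. Otherwise, $D^-+L^-\le3W$ throughout the interior of the right part. The window thus contributes at least $1/3$ to the integral of one of the two functions in (8). Such windows have rate at most $32\Gamma$.
- *Some block $I$ meeting the window has $|I|>W$.* The window lies within distance $2|I|$ of $I$, so $I$ is wide. A block cannot contain a window, so it meets at most two disjoint windows. By (9), such windows have rate at most $30e^5\Gamma$. ∎

*Proof of Theorem 2(a).* Lemmas 3 and 4 give $cr\le K\Gamma$, with $K=8720(32+30e^5)$.

For the converse, take a block $I=(a,b]$ of worker $m$. Let $\iota_I$ be the conditional expected number of entries to $m$ during $I$, and put $z_I=q_a+\iota_I$. Then $\pi_m(u)\le z_I$ on $I$, so $\sum_{I\ni u}z_I\ge1$. Cauchy–Schwarz gives

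$$\frac1{\sum_{I\ni u}|I|}\le\sum_{I\ni u}\frac{z_I^2}{|I|}.$$

Averaging over time, we obtain

$$\Gamma\le\Big\langle\sum_Iz_I^2\Big\rangle\le2\Big\langle\sum_ew_eq_e^2\Big\rangle+2\Big\langle\sum_I\iota_I^2\Big\rangle.$$

The first rate on the right is $\kappa V\le2cr$. The second counts pairs of entries of $X$ and $X'$ in one block. Pairs at distinct times contribute at most $2cr$, by Lemma 1(iii). Simultaneous pairs contribute $\langle\sum_eq_e^2w_e^2\rangle\le\kappa V/2\le cr$. Hence $\Gamma\le10cr$. ∎

*Proof of Theorem 2(b).* Let $R_m(e)$ be the time from $e$ to the next epoch of $m$. The gaps between a lineage's steps partition time. By freshness,

$$1=\sum_i\Big\langle\sum_{e\text{ of }i}q_e\Big(\bar t_i-\kappa\mathbb ET_i+c\sum_{m\ne i}R_m(e)\Big)\Big\rangle. \tag{10}$$

Under the Palm law of an epoch of $i$, the variables $R_m$, $m\ne i$, are independent and lie in $[0,t_{\max}]$. Their means are $\mathbb E\tau_m^2/(2\bar t_m)$. Let $Y$ be their centered sum.

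The Palm mean of $q_e$ is $\bar t_ir/M$. Weighting by $q_e$ therefore gives a law $\tilde{\mathbb P}$ with density at most $Q=Mt_{\max}/t_{\min}$. By Jensen's inequality and Hoeffding's lemma, for every real $\lambda$,

$$e^{\lambda\tilde{\mathbb E}Y}\le Q\,e^{\lambda^2(M-1)t_{\max}^2/8}.$$

Thus $|\tilde{\mathbb E}Y|\le t_{\max}\sqrt{(M-1)\ln Q/2}$. Substitute this into (10), use Lemma 1(i), and divide by $r$. ∎

### D. Proof of Theorem 3

Since $\theta_m\le\Lambda$, the definition of $\theta_m$ gives

$$\mathbb E[T_m;T_m>\Lambda]\le\theta_m^2/\Lambda,\qquad 
\mathbb E[T_m^2;T_m\le16\Lambda]\le16\theta_m^2,\qquad C_m\le\mathbb ET_m\le2\theta_m. \tag{11}$$

In particular, the default coupling satisfies $c\le1/(2M)$, so the policy is admissible.

**Upper bound on the rate.** Drop the residual terms in (10) and use $w_{i,m}\le1/2$. For any link times, this gives

$$r\le2r_0. \tag{12}$$

Hence $r\le2/\bar C$ after any lengthening.

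The first iteration of a block has a uniformly distributed peer, because $p_{m,j}w_{m,j}=c$. So, for every admissible policy and lengthening, $B_m$ stochastically dominates the original $T_m$.

Put $\gamma_m=\mathbb E[B_me^{-B_m/\Lambda}]$. The function $x(1-e^{-x/\Lambda})$ is increasing and is at least $x\min(x,\Lambda)/(2\Lambda)$. Therefore

$$\mathbb Ee^{-S/\Lambda}=\prod_m\frac{\gamma_m}{\mathbb EB_m}\le\prod_m\Big(1+\frac{\theta_m^2}{2\Lambda\gamma_m}\Big)^{-1}\le\frac{2\Lambda}{\sum_m\theta_m^2/\gamma_m}.$$

Under the law tilted by $e^{-S/\Lambda}$, the mean of $1/\hat B_m$ is $\mathbb Ee^{-B_m/\Lambda}/\gamma_m\le1/\gamma_m$. Also, $(\sum\gamma_m)^2/S\le\sum\gamma_m^2/\hat B_m$ by Cauchy–Schwarz. The tilted mean of $1/S$ is thus at most $1/\sum\gamma_m$.

Using $1/S\le1/\Lambda+e^{-S/\Lambda}/S$, we conclude that

$$\Gamma\le\frac1\Lambda+\frac{2\Lambda}{(\sum\gamma_m)(\sum\theta_m^2/\gamma_m)}\le\frac1\Lambda+\frac{2\Lambda}{(\sum\theta_m)^2}=\frac3\Lambda.$$

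Theorem 2(a) now gives $cr\le3K/\Lambda$.

**Rate of Algorithm 1.** The block of $m$ at a fixed time is contained in the current iteration together with two adjacent runs of i.i.d. iterations. Each run ends with its first iteration whose epoch is a cut, and so has $1/\kappa$ iterations on average.

Call a pull *long* if its original link time exceeds $16\Lambda$. Such pulls need no idling, since $\delta_m\le4\Lambda$. By (11), the current iteration is long with probability at most

$$\frac{2\kappa\theta_m^2}{\Lambda\delta_m}=\frac{\theta_m}{4\Lambda}.$$

By Wald's identity, the expected number of long pulls in the two runs is $4\,\mathbb P(T_m>16\Lambda)\le\theta_m^2/(4\Lambda^2)$. Summing over $m$, the event $G$ that none of these iterations is long has probability at least $1/2$.

On $G$, the current iteration contributes an expected length of at most

$$\max(C_m,\delta_m)+32\kappa\theta_m^2/\delta_m\le8\theta_m.$$

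The paced mean iteration time is at most $C_m+12\kappa\theta_m$. The two runs therefore contribute at most $2C_m/\kappa+24\theta_m$. By Cauchy–Schwarz,

$$\Gamma\ge\frac{\mathbb P(G)^2}{\mathbb E[S;G]}\ge\frac1{4(2M\bar C/\kappa+32\Lambda)}.$$

Theorem 2(a) gives $1/r\le160\bar C+1280c\Lambda$. Substituting the default $c$ proves the remaining claims. ∎

### E. Proof of Theorem 4

*(a)* The upper bound is (12). Admissibility gives $\max_jt_{m,j}\le\bar t_m/(2c)$. The decomposition into a current iteration and two runs then gives

$$\mathbb E\hat B_m\le\frac{\bar t_m}{2c}+\frac{2\bar t_m}\kappa\le\frac{3\bar t_m}{2c}.$$

By Theorem 2(a) and Jensen's inequality, $r\ge1/(10c\,\mathbb ES)\ge r_0/(15M)$. Lengthening times cannot increase $r_0$, which proves the last claim.

*(b)* Workers 1 and 2 are independently in a fast iteration with probability $(M-2)/(M-2+M^2)\le1/M$ each. Unless both are, $S\ge M^2$. Since $S\ge M$ always, $\Gamma\le M^{-2}+M^{-3}$. Theorem 2(a) gives $r=O(1/M)$. Part (a) gives the matching lower bound, because $r_0\asymp1$.

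For Algorithm 1, $\theta_m\le1$ for $m\ge3$, and $\theta_1,\theta_2\le1+\sqrt{2M\Lambda}$. Thus $\Lambda\le M+2\sqrt{2M\Lambda}$, so $\Lambda\le10M$. Theorem 3 gives $r\asymp1$.

*(c)* By Eq. (22) of [1], $I-Y_P$ is the Laplacian of the complete graph with edge weights

$$\frac1M\Big(2c-\frac{c^2}{p_{i,m}}-\frac{c^2}{p_{m,i}}\Big)\in\Big[\frac cM,\frac{2c}M\Big].$$

Hence $1-\lambda_2\in[c,2c]$, and the program's objective is of order $(\bar t_i/\kappa)\ln(1/\varepsilon)$.

Uniform selection with $\kappa=1/4$ is feasible and has $\bar t_i=2$. Every policy has $\bar t_i\ge1$ and $\kappa\le1/2$. So each policy in the statement has $\bar t_i\asymp1$ and $\kappa\asymp1$.

Each worker is therefore on its slow link with probability at least $2cM/\bar t_i\ge\eta$, for a constant $\eta>0$. If $Z$ workers are on their slow links, then $S\ge(M-1)(1+Z)$. The variable $Z$ dominates $\mathrm{Bin}(M,\eta)$, so

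$$\Gamma\le\frac1{M-1}\,\mathbb E\frac1{1+Z}\le\frac1{\eta M(M-1)}.$$

Theorem 2(a) gives $r=O(1/M)$, while $r\ge1/t_{\max}=1/M$.

Finally, $\mathbb ET_i^2=M+2$, so $\Lambda=M\sqrt{M+2}$. Theorem 3 gives the stated rates for Algorithm 1. ∎
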